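\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\CV}{\mathrm{CV}}
\newcommand{\st}{\mathrm{st}}
\newcommand{\cD}{\mathcal{D}}

\title{Worst-case risk of stacked regressions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Breiman found that a nonnegative combination of regression models with cross-validated weights never did worse than the single model chosen by cross-validation, and left open whether this can be proved. We settle the question for nested least squares models with Gaussian errors and $K$ balanced folds. The stack can do worse: with $D$ regressors entering one at a time, its worst-case excess risk is $(1-1/K)\sigma^2\log D+O(\sigma^2)$. The upper bound holds even against the model that is best in hindsight. Trimming the weights removes the logarithm, and stacking only the selected model and its submodels strictly dominates selection when consecutive models differ by a few dimensions.
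\end{abstract}

\noindent\textbf{Keywords:} Stacking, cross-validation, model selection, oracle inequalities, isotonic regression.

\section{Introduction}\label{sec:intro}

Stacking \citep{wolpert,breiman} combines predictive models by regressing the response on their out-of-fold predictions. \citet{breiman} constrained the coefficients of this regression to be nonnegative and applied them to the models refitted on all the data. In his experiments, which included nested subtrees and subset regressions, the stack never did worse than the single model selected by cross-validation, but he had no general proof. We refer to this dominance as Breiman's conjecture. Oracle inequalities for arbitrary learners \citep{superlearner} do not decide it, since they have a leading constant larger than one and concern models fitted on part of the data. Some structure is also needed, because least squares over the convex hull of an arbitrary dictionary can fall well short of its best element \citep{lecue}.

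For nested linear models, the closest result is that of \citet{chen}. They reduce stacking to isotonic regression and prove strict dominance over selection when consecutive models differ by at least three dimensions. Their procedure is not Breiman's, however. It replaces cross-validation by a penalized training error that uses the noise variance, and it adds a second penalty on the dimension of the stack. With only Mallows' penalty, one obtains the monotone shrinkage and model averaging estimators of \citet{beran} and \citet{hansen2007}. These dominate the largest model when regressors enter in groups of at least four \citep{hansen2014}, and they satisfy oracle inequalities whose remainder grows with the oracle risk \citep{peng}. Their weights on overfitted models do not vanish asymptotically \citep{zhang}. Inequalities with leading constant one and a logarithmic or bounded remainder are known for other weights, which also use the noise variance \citep{leung,bellecyang}.

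Here we analyze the cross-validated procedure itself, for every number of folds $K\geq2$ and every sequence of nested models of dimension at most $D$. Its risk exceeds that of any selection rule by at most $(1-1/K)\sigma^2\log D+O(\sigma^2)$. This amount is attained against selection by cross-validation. Hence the conjecture is false, and the size of its failure is determined up to a bounded term. The logarithm comes entirely from small weights on large models, and removing these weights gives two corrected forms of the conjecture.

Section \ref{sec:balanced} defines the setting and solves the cross-validation problem in closed form. Section \ref{sec:worst} gives the matching upper and lower bounds, and Section \ref{sec:trim} studies the trimmed stack. Section \ref{sec:iid} shows that our setting is the large-sample limit of ordinary $K$-fold and leave-one-out stacking with random designs. Section \ref{sec:concl} discusses the scope of the results. All proofs are in the Appendix.

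\section{Balanced stack}\label{sec:balanced}

The data are divided into $K\geq2$ folds. Fold $k$ has a fixed design matrix $X_k$ with $D$ columns and a response vector $Y_k\sim N(\mu_k,\sigma^2I)$. The folds are independent, and both $\sigma^2>0$ and the concatenated mean $\mu=(\mu_1,\dots,\mu_K)$ are unknown. We assume that the folds are \textit{balanced}:
\begin{equation}\label{eq:bal}
  X_k^\top X_k \text{ is nonsingular, and neither } X_k^\top X_k \text{ nor } X_k^\top\mu_k \text{ depends on } k.
  \tag{$\star$}
\end{equation}
This holds for every regression function if the design is replicated once in each fold. It also holds if the folds have a common nonsingular Gram matrix and the model with all $D$ regressors is correct.

Fix dimensions $0=d_0<d_1<\dots<d_M=D$, and put $\cD=\{d_0,\dots,d_M\}$. Model $m$ is least squares on the first $d_m$ regressors. Let $\hat\mu_m$ be its vector of fitted values on all the data, with $\hat\mu_0=0$, and let $Z_{k,m}$ be its predictions for fold $k$ when it is fitted on the other folds. Breiman's stack is
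\[
  \hat\mu_{\st}=\sum_{m=1}^M\hat\alpha_m\hat\mu_m,
  \qquad
  \hat\alpha=\arg\min_{\alpha\in[0,\infty)^M}\CV(\alpha),
  \qquad
  \CV(\alpha)=\sum_{k=1}^K\Big\|Y_k-\sum_{m=1}^M\alpha_mZ_{k,m}\Big\|^2 .
\]
The selected model $\hat m$ minimizes $\sum_k\|Y_k-Z_{k,m}\|^2$ over $m=0,\dots,M$. The loss of an estimator is $L(\hat\mu)=\|\hat\mu-\mu\|^2$, and its risk is the expected loss.

A triangular change of regressors preserves the models and makes $X_k^\top X_k=I$. In these coordinates, let
\[
  U_k=X_k^\top Y_k/\sigma,\qquad z=K^{-1/2}\sum_{k=1}^KU_k,\qquad\theta=\E z,\qquad\xi=z-\theta,
\]
and let $v_j$ be the unbiased sample variance of $U_{1,j},\dots,U_{K,j}$. With $\nu=K-1$, the variables $\xi_j\sim N(0,1)$ and $\nu v_j\sim\chi^2_\nu$, for $j=1,\dots,D$, are all independent. For an interval of indices $I=(a,b]$, write
\[
  N_I=\sum_{j\in I}z_j^2,\qquad V_I=\sum_{j\in I}v_j,\qquad F_I=N_I/V_I .
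\]
The vertices of the least concave majorant of the points $(V_{(0,\ell]},N_{(0,\ell]})$, for $\ell\in\cD$, cut $\{1,\dots,D\}$ into intervals, which we call \textit{blocks}. We set $F_j=F_I$ for the block $I$ that contains $j$. The ratios $F_1\geq\dots\geq F_D$ can be computed without knowing $\sigma$. They determine both procedures, in analogy with the isotonic representations of \citet{beran} and \citet{chen}.

\begin{proposition}\label{prop:form}
Let $w_j=\sum_{m:\,d_m\geq j}\alpha_m$. Up to additive terms that do not depend on $\alpha$,
\[
  \CV(\alpha)=\sigma^2\sum_{j=1}^D\Big\{w_j^2\Big(z_j^2+\frac{v_j}{\nu}\Big)-2w_j(z_j^2-v_j)\Big\},
  \qquad
  L\Big(\sum_m\alpha_m\hat\mu_m\Big)=\sigma^2\sum_{j=1}^D(w_jz_j-\theta_j)^2 .
\]
Almost surely, $\hat\alpha$ and $\hat m$ are unique and are given by
\[
  \hat w_j=\frac{(F_j-1)_+}{F_j+1/\nu},\qquad d_{\hat m}=\#\{j:F_j>2+1/\nu\}.
\]
\end{proposition}

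We also allow $K=\infty$, meaning that $v_j=1$ and $1/\nu=0$ in these formulas. The criterion is then that of Mallows, and the stack is the model average of \citet{hansen2007} over the models $0,\dots,M$. Throughout, $C$ and $c$ denote positive absolute constants, which may change from line to line.

\section{Excess risk of the stack}\label{sec:worst}

We compare the stack with $\E\min_mL(\hat\mu_m)$, the risk of an oracle that picks a model after seeing both the data and $\mu$. No selection rule has a smaller risk. For $a>0$, let $d^*(a)$ be the largest dimension $d_m$ that minimizes $\|\mu-\E\hat\mu_m\|^2+a\sigma^2d_m$. Then
\[
  \Delta=d^*(1)-d^*(2)\geq0
\]
is the number of regressors that the best fixed model would lose if the noise variance were doubled.

\begin{proposition}\label{prop:upper}
For $2\leq K\leq\infty$, all dimensions $d_1<\dots<d_M=D$, and every $\mu$ satisfying \eqref{eq:bal},
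\[
  \E L(\hat\mu_{\st})\leq\E\min_{0\leq m\leq M}L(\hat\mu_m)+\sigma^2\Big\{\Big(1-\frac1K\Big)\log D+C-c\Delta\Big\}.
\]
\end{proposition}

The leading constant is one and the competing models use all the data, although the weights were learned from models that may have seen only half of it. By contrast, selection with a fixed number of folds can miss the oracle by a constant factor \citep{arlot}.

The last term shows that the stack beats every selection rule once $\Delta$ exceeds a constant multiple of $1+\log D$. For example, suppose that there are $n$ observations, $d_m=m$, $\theta_j^2=nj^{-2s}$ with $s>1/2$, and $D\geq n^{1/(2s)}$. Then $\Delta$ is of order $n^{1/(2s)}$, so the conjecture holds for all large $n$. It fails when there are many regressors and none of them carries signal.

\begin{proposition}\label{prop:lower}
Let $2\leq K\leq\infty$, $d_m=m$ and $\mu=0$. Then $\E L(\hat\mu_{\hat m})\leq33\sigma^2$, whereas
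\[
  \E L(\hat\mu_{\st})
  =\sigma^2\sum_{i=1}^D\frac1i\,\E\left[\frac{N_{(0,i]}\,(N_{(0,i]}-V_{(0,i]})_+^2}{(N_{(0,i]}+V_{(0,i]}/\nu)^2}\right]
  \geq\sigma^2\Big\{\Big(1-\frac1K\Big)\log D-C\Big\}.
\]
\end{proposition}

In particular, the ratio of the two risks is unbounded. When $d_m=m$, Propositions \ref{prop:upper} and \ref{prop:lower} together give
\[
  \left|\,\sup_\mu\big\{\E L(\hat\mu_{\st})-\E L(\hat\mu_{\hat m})\big\}-\Big(1-\frac1K\Big)\sigma^2\log D\,\right|\leq C\sigma^2,
\]
with the supremum taken over the means that satisfy \eqref{eq:bal}. The same holds with $\min_m\E L(\hat\mu_m)$ or $\E\min_mL(\hat\mu_m)$ in place of $\E L(\hat\mu_{\hat m})$. The coefficient of the logarithm increases with the number of folds.

\section{Trimmed stack}\label{sec:trim}

For $0\leq\tau<1$, the \textit{trimmed stack} $\hat\mu_{\st}^{\tau}$ replaces $\hat w_j$ by $\hat w_j\mathbf 1\{\hat w_j>\tau\}$. Equivalently, it discards the largest models as long as their total weight is at most $\tau$, and passes that weight to the largest model that remains. Trimming makes the remainder independent of the dimension.

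\begin{proposition}\label{prop:trim}
In the setting of Proposition \ref{prop:upper}, for $0<\tau\leq1/4$,
\[
  \E L(\hat\mu_{\st}^{\tau})\leq\E\min_{0\leq m\leq M}L(\hat\mu_m)+\sigma^2\Big\{2\Big(1-\frac1K\Big)\log\frac1\tau+C-c\Delta\Big\}.
\]
\end{proposition}

The value $\tau=1/2$ has a direct interpretation. By Proposition \ref{prop:form}, $\hat w_j>1/2$ exactly when $j\leq d_{\hat m}$, and $d_{\hat m}$ corresponds to a vertex of the majorant. Thus $\hat\mu_{\st}^{1/2}$ is Breiman's stack of the selected model and its submodels. For this estimator, the dominance theorem of \citet{chen} has a counterpart with cross-validated weights and unknown variance.

\begin{proposition}\label{prop:dom}
Let $3\leq K\leq\infty$. For every $\mu$ satisfying \eqref{eq:bal}, we have $\E L(\hat\mu_{\st}^{1/2})\leq\E L(\hat\mu_{\hat m})+C\sigma^2$. If
\[
  d_m-d_{m-1}>4+\frac{6K-4}{(K-1)(K-2)}\qquad\text{for }m=1,\dots,M,
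\]
then $\E L(\hat\mu_{\st}^{1/2})<\E L(\hat\mu_{\hat m})$.
\end{proposition}

With ten folds, it is enough that consecutive models differ by five dimensions.

\section{Random designs}\label{sec:iid}

Randomly sampled folds become balanced as the sample grows. In the local asymptotic framework used by \citet{hansen2014}, the preceding results therefore describe ordinary cross-validation, without a Gaussian assumption.

Suppose that we observe $n$ pairs $(x_i,y_i)$ with $y_i=x_i^\top\beta/\sqrt n+e_i$. The pairs $(x_i,e_i)$ are independent and identically distributed, and $\Sigma=\E x_ix_i^\top$ is finite and nonsingular. The error $e_i$ is independent of $x_i$, with mean zero and variance $\sigma^2$. The vector $\beta$ and the models are fixed. The loss of a coefficient vector $\hat b$ is $n$ times its excess prediction error, that is, $(\sqrt n\,\hat b-\beta)^\top\Sigma(\sqrt n\,\hat b-\beta)$.

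\begin{proposition}\label{prop:iid}
With a fixed number $K$ of folds of equal size, the losses of the single models, the selected model, the stack and any trimmed stack converge jointly in distribution as $n\to\infty$. The limits are the corresponding losses $\sigma^2\sum_j(w_jz_j-\theta_j)^2$ of Section \ref{sec:balanced}, with $\theta=\beta/\sigma$ after a triangular change of regressors that makes $\Sigma=I$. For leave-one-out cross-validation, the same holds with $K=\infty$.
\end{proposition}

Propositions \ref{prop:upper}--\ref{prop:dom} thus apply to the asymptotic risks, defined as the means of these limits. In particular, the worst-case asymptotic excess risk of leave-one-out stacking, with $d_m=m$, is $\sigma^2\log D+O(\sigma^2)$.

\section{Concluding remarks}\label{sec:concl}

For nested least squares models, stacking can lose a logarithm of the dimension to model selection, and it can gain a multiple of the dimension. This asymmetry is consistent with Breiman's experiments, even though the conjecture is false as stated.

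The finite-sample results require Gaussian errors and balanced folds. Random designs, including the leave-one-out case, are covered only in the limit of Section \ref{sec:iid}. The models are fixed in advance, so sequences produced by stepwise deletion or by data-driven pruning remain open. The coefficient of $\log D$ is exact, but the values of $C$ and $c$ that come out of the proofs are far from optimal.

\begin{thebibliography}{99}

\bibitem[Arlot(2008)]{arlot}
S.~Arlot. $V$-fold cross-validation improved: $V$-fold penalization. arXiv:0802.0566, 2008.

\bibitem[Bellec(2018)]{bellec}
P.~C. Bellec. Sharp oracle inequalities for least squares estimators in shape restricted regression. \textit{Annals of Statistics}, 46:745--780, 2018.

\bibitem[Bellec and Yang(2020)]{bellecyang}
P.~C. Bellec and D.~Yang. The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers. In \textit{International Conference on Machine Learning}, 2020.

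\bibitem[Beran and D\"umbgen(1998)]{beran}
R.~Beran and L.~D\"umbgen. Modulation of estimators and confidence sets. \textit{Annals of Statistics}, 26:1826--1856, 1998.

\bibitem[Breiman(1996)]{breiman}
L.~Breiman. Stacked regressions. \textit{Machine Learning}, 24:49--64, 1996.

\bibitem[Chen et~al.(2024)]{chen}
X.~Chen, J.~M. Klusowski, and Y.~S. Tan. Error reduction from stacked regressions. arXiv:2309.09880, 2024.

\bibitem[Efron and Morris(1976)]{efron}
B.~Efron and C.~Morris. Families of minimax estimators of the mean of a multivariate normal distribution. \textit{Annals of Statistics}, 4:11--21, 1976.

\bibitem[Hansen(2007)]{hansen2007}
B.~E. Hansen. Least squares model averaging. \textit{Econometrica}, 75:1175--1189, 2007.

\bibitem[Hansen(2014)]{hansen2014}
B.~E. Hansen. Model averaging, asymptotic risk, and regressor groups. \textit{Quantitative Economics}, 5:495--530, 2014.

\bibitem[Kingman(1964)]{kingman}
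J.~F.~C. Kingman. A martingale inequality in the theory of queues. \textit{Proceedings of the Cambridge Philosophical Society}, 60:359--361, 1964.

\bibitem[Lecu\'e and Mendelson(2009)]{lecue}
G.~Lecu\'e and S.~Mendelson. Aggregation via empirical risk minimization. \textit{Probability Theory and Related Fields}, 145:591--613, 2009.

\bibitem[Leung and Barron(2006)]{leung}
G.~Leung and A.~R. Barron. Information theory and mixing least-squares regressions. \textit{IEEE Transactions on Information Theory}, 52:3396--3410, 2006.

\bibitem[Peng et~al.(2025)]{peng}
J.~Peng, Y.~Li, and Y.~Yang. On optimality of Mallows model averaging. \textit{Journal of the American Statistical Association}, 120, 2025.

\bibitem[Robertson et~al.(1988)]{robertson}
T.~Robertson, F.~T. Wright, and R.~L. Dykstra. \textit{Order Restricted Statistical Inference}. Wiley, 1988.

\bibitem[Soloff et~al.(2019)]{soloff}
J.~A. Soloff, A.~Guntuboyina, and J.~Pitman. Distribution-free properties of isotonic regression. \textit{Electronic Journal of Statistics}, 13:3243--3253, 2019.

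\bibitem[Sparre Andersen(1954)]{andersen}
E.~Sparre Andersen. On the fluctuations of sums of random variables II. \textit{Mathematica Scandinavica}, 2:195--223, 1954.

\bibitem[Spitzer(1956)]{spitzer}
F.~Spitzer. A combinatorial lemma and its application to probability theory. \textit{Transactions of the American Mathematical Society}, 82:323--339, 1956.

\bibitem[Stein(1981)]{stein}
C.~M. Stein. Estimation of the mean of a multivariate normal distribution. \textit{Annals of Statistics}, 9:1135--1151, 1981.

\bibitem[van der Laan et~al.(2007)]{superlearner}
M.~J. van der Laan, E.~C. Polley, and A.~E. Hubbard. Super learner. \textit{Statistical Applications in Genetics and Molecular Biology}, 6, 2007.

\bibitem[Wolpert(1992)]{wolpert}
D.~H. Wolpert. Stacked generalization. \textit{Neural Networks}, 5:241--259, 1992.

\bibitem[Woodroofe(1982)]{woodroofe}
M.~Woodroofe. On model selection and the arc sine laws. \textit{Annals of Statistics}, 10:1182--1194, 1982.

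\bibitem[Zhang and Liu(2019)]{zhang}
X.~Zhang and C.-A. Liu. Inference after model averaging in linear regression models. \textit{Econometric Theory}, 35:816--841, 2019.

\end{thebibliography}

\appendix

\section*{Appendix: Proofs}

By scaling, we take $\sigma=1$. We write
\[
  \rho=1-\frac1K,\qquad\kappa=\frac1\rho=1+\frac1\nu,\qquad u(F)=\min\Big\{1,\frac{\kappa}{F+1/\nu}\Big\},
\]
and put $u_j=u(F_j)$ and $u_I=u(F_I)$. The weights in Proposition \ref{prop:form} are $\hat w_j=1-u_j$. Intervals of indices have their endpoints in $\cD$.

Almost surely, distinct intervals have distinct ratios $F_I$, since for given $v$ a tie is a nontrivial polynomial equation in $z$. On this event the blocks are locally constant in $(z,v)$. We use the min--max formula of isotonic regression \citep{robertson},
\begin{equation}\label{eq:minmax}
  F_j=\min_{a\in\cD,\ a<j}\ \max_{b\in\cD,\ b\geq j}F_{(a,b]}.
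\end{equation}
The sum of $z_j^2-F_jv_j$ is zero over a block. It is nonpositive over an initial segment of a block that ends in $\cD$, because the points lie below their majorant. Hence, for every $p\in\cD$ and every function $\psi\geq0$,
\begin{equation}\label{eq:signs}
  \sum_{j\leq p}\psi(F_j)(z_j^2-F_jv_j)\ \leq\ 0\ \leq\ \sum_{j>p}\psi(F_j)(z_j^2-F_jv_j).
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:form}]
Let $\bar U$ be the average of the $U_k$. Without fold $k$, the coefficients of model $m$ are the first $d_m$ coordinates of $\bar U_{-k}=\bar U-(U_k-\bar U)/\nu$. Since $X_k$ has orthonormal columns, $\CV(\alpha)$ equals $\sum_{k,j}(U_{k,j}-w_j\bar U_{-k,j})^2$ plus a term free of $\alpha$. The first formula follows from
\[
  \sum_kU_{k,j}\bar U_{-k,j}=z_j^2-v_j,\qquad\sum_k\bar U_{-k,j}^2=z_j^2+v_j/\nu .
\]
The refitted combination has coefficients $w_j\bar U_j$, and $X_k^\top\mu_k=\theta/\sqrt K$. Its loss is therefore $\sum_j(w_jz_j-\theta_j)^2+\|\mu-\E\hat\mu_M\|^2$. The last term is common to all our estimators, and we omit it from now on.

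The criterion is strictly convex almost surely. The proposed $\hat w$ is nonnegative, nonincreasing and constant on blocks, so it comes from some $\hat\alpha\geq0$. Direct substitution gives
\begin{equation}\label{eq:grad}
  z_j^2-v_j-\hat w_j(z_j^2+v_j/\nu)=u_j\big(z_j^2-\max\{F_j,1\}v_j\big).
\end{equation}
The derivative $\partial\CV/\partial\alpha_m$ at $\hat\alpha$ is $-2$ times the sum of \eqref{eq:grad} over $j\leq d_m$, so it is nonnegative by \eqref{eq:signs}. If $\hat\alpha_m>0$, then $d_m$ ends a block with $F_I>1$, and the derivative is zero. These are the optimality conditions.

Finally, the criterion of model $m$ is $-\{N_{(0,d_m]}-(2+1/\nu)V_{(0,d_m]}\}$. It is smallest at the vertex where the slope of the majorant falls below $2+1/\nu$, and almost surely no slope equals this value.
\end{proof}

Three lemmas prepare the remaining proofs. The first is the martingale bound of \citet{kingman}, specialized to our variables.

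\begin{lemma}\label{lem:max}
Let $W_j=q_j\xi_j^2+q_j'v_j+r_j\xi_j+r_j'$, with deterministic coefficients and $|q_j|,|q_j'|\leq q$. Suppose that $\Var W_j\leq-2h\,\E W_j$ for all $j$ and some $h>0$. Then the maximum of the partial sums of the $W_j$, taken in any fixed order and including the empty sum, has mean at most $h+2q$.
\end{lemma}

\begin{proof}
For $|x|<1$, we have $\lambda(x):=-x-\log(1-x)\leq x^2/\{2(1-|x|)\}$. Also, $\Var W_j=2q_j^2+2q_j'^2/\nu+r_j^2$. With $\eta=1/(h+2q)$,
\[
  \log\E e^{\eta(W_j-\E W_j)}
  =\frac{\lambda(2\eta q_j)}2+\frac\nu2\lambda\Big(\frac{2\eta q_j'}\nu\Big)+\frac{\eta^2r_j^2}{2(1-2\eta q_j)}
  \leq\frac{\eta^2\Var W_j}{2(1-2\eta q)}\leq-\eta\,\E W_j ,
\]
where the middle term is zero if $K=\infty$. The exponentials of $\eta$ times the partial sums thus form a nonnegative supermartingale. The maximum exceeds $x$ with probability at most $e^{-\eta x}$, and integration over $x>0$ gives the claim.
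\end{proof}

The second lemma counts blocks. Parts (i) and (ii) bound the contribution of short blocks uniformly in the signal and the dimension. Part (iii) is a planar form of a classical identity \citep{andersen,spitzer}. Identities of this kind were applied to model selection by \citet{woodroofe} and to isotonic regression by \citet{soloff}.

\begin{lemma}\label{lem:blocks}
With all sums over $I$ ranging over blocks, the following hold.
\begin{enumerate}
\item[(i)] $\E\sum_IF_I^{-1}\mathbf 1\{F_I>1,\ |I|\leq24\}\leq C$.
\item[(ii)] If $K=2$, then $\E\sum_IF_I^{-1}\mathbf 1\{F_I>1,\ |I|\leq16F_I\}\leq C$.
\item[(iii)] If $\theta=0$ and $d_m=m$, then for every measurable $g\geq0$,
\[
  \E\sum_Ig(N_I,V_I)=\sum_{i=1}^D\frac1i\,\E g(N_{(0,i]},V_{(0,i]}).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For $f>0$ and $\ell\in\cD$, let $H_f(\ell)=\sum_{j\leq\ell}(z_j^2-fv_j)$. For a deterministic interval $I=(a,b]$, define the event
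\[
  O_I(f)=\{H_f(a)>H_f(\ell)\text{ for all }\ell<a\}\cap\{H_f(b)>H_f(\ell)\text{ for all }\ell>b\}.
\]
It depends only on the coordinates outside $I$. Almost surely, $I$ is a block if and only if $O_I(F_I)$ occurs and
\begin{equation}\label{eq:inside}
  H_{F_I}(\ell)<H_{F_I}(a)=H_{F_I}(b)\qquad\text{for all }\ell\in\cD\text{ with }a<\ell<b .
\end{equation}
On $O_I(f)$, every maximizer of $H_f$ lies in $[a,b]$. For fixed $f$, at most $i+1$ of the events $O_I(f)$ with $|I|=i$ can therefore occur together.

(i) Let $|I|=i$. The density of $\sqrt{N_I}$ at $r$ is the integral of an $i$-dimensional normal density over the sphere of radius $r$. This integral is at most $i$. Indeed, the absolute coordinates of the unit normal sum to at least one, and the integral weighted by any one of them is at most $2/\sqrt{2\pi}$, by projection along that axis. Hence $\sqrt{F_I}$ has density at most $i\,\E\sqrt{V_I}\leq i^{3/2}$. Dropping \eqref{eq:inside} and using independence, we bound the expectation in (i) by
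\[
  \sum_{i\leq24}i^{3/2}\int_1^\infty\frac1{r^2}\sum_{|I|=i}\Pr\big(O_I(r^2)\big)\,dr\leq\sum_{i\leq24}i^{3/2}(i+1).
\]

(ii) Part (i) covers $|I|<4$. Fix $s\in\{1,2,4,\dots\}$ and consider the intervals with $4s\leq|I|<8s$. Only values $F_I\geq s/4$ contribute. Let $O_I'(f)$ be the event that $a$ is the unique maximizer of $H_f$ over $\ell\leq a+s$, and $b$ is its unique maximizer over $\ell\geq b-s$. By \eqref{eq:inside}, a block satisfies $O_I'(F_I)$.

For fixed $f$, two different left endpoints with this property are more than $s$ apart. Each lies less than $8s$ to the left of any given global maximizer of $H_f$. So there are at most $8$ of them, and likewise at most $8$ right endpoints. Thus at most $64$ of the events $O_I'(f)$ occur together.

The event $O_I'(f)$ does not involve the coordinates in $J=\{a+s+1,\dots,b-s\}$. Condition on everything except the $v_j$ with $j\in J$. Their sum is chi-square with at least $2s$ degrees of freedom, so $V_I$ has conditional density at most $C/\sqrt s$. The density of $F_I=N_I/V_I$ at $f$ is $x/f$ times the density of $V_I$ at $x=N_I/f$. Where $x\leq32s$, it is at most $C\sqrt s/f$. The blocks in our size range with $V_I\leq32s$ therefore contribute at most
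\[
  64\,C\sqrt s\int_{s/4}^\infty\frac{df}{f^2}\leq\frac C{\sqrt s}.
\]
For $V_I>32s$, condition instead on $z$ and on the $v_j$ with $j\notin I$. Then $V_I\sim\chi^2_{|I|}$, and $x$ times its density is at most $Ce^{-cs}$ for $x>32s>4|I|$. At most $Cs^2$ of the events $O_I(f)$ in this size range occur together, so these blocks contribute at most $Cse^{-cs}$. Both bounds are summable over $s=1,2,4,\dots$

(iii) The pairs $(z_j,v_j)$ are now independent and identically distributed. Let $|I|=i$. The $i$ cyclic shifts of the coordinates in $I$ preserve their joint law, the totals $(N_I,V_I)$ and the event $O_I(F_I)$. Almost surely exactly one shift satisfies \eqref{eq:inside}, namely the one that starts after the maximum of the partial sums. So the indicator of \eqref{eq:inside} can be replaced by $1/i$ in the expectation.

After the coordinates in $I$ are deleted, $O_I(f)$ says that a random walk with $D-i$ steps has its unique maximum at time $a$. The law of this walk does not depend on $a$, and its maximizer is almost surely unique. Hence $\sum_{|I|=i}\Pr(O_I(f))=1$ for every $f$. The blocks of size $i$ thus contribute $i^{-1}\E g(N_{(0,i]},V_{(0,i]})$.
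\end{proof}

The third lemma compares shrinking a coordinate with keeping it. Its integration by parts follows \citet{hansen2014} and \citet{chen}, with an additional step for the variance estimates. Let $e_j=(\hat w_jz_j-\theta_j)^2-\xi_j^2$.

\begin{lemma}\label{lem:stein}
For every $p\in\cD$,
\begin{equation}\label{eq:left}
  \E\sum_{j\leq p}e_j\leq C-\frac14\,\E\sum_{j\leq p}u_j^2 .
\end{equation}
Moreover, for every $f\geq1$,
\begin{equation}\label{eq:sel}
  \E\sum_{j:\,F_j>f}e_j\leq\E\sum_{\text{blocks }I:\,F_I>f}u_I\Big\{4+\frac{2\kappa}\nu-(2-\kappa)|I|\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\chi:[0,\infty)\to[0,1]$ be smooth, nondecreasing and eventually constant, and put $g_j=\chi(F_j)u_j$. We have $e_j=u_j^2z_j^2-2u_jz_j\xi_j$ and $Fu(F)\leq\kappa-u(F)/\nu$. Applying \eqref{eq:signs} with $\psi=\chi u^2$ gives
\[
  \sum_{j\leq p}\chi(F_j)e_j\leq\sum_{j\leq p}g_j\big(\kappa v_j-2z_j\xi_j-u_jv_j/\nu\big).
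\]
By \eqref{eq:minmax}, $g_j$ is locally Lipschitz in $z_j$ and in $v_j>0$. If $I$ is the block that contains $j$, then almost surely
\[
  z_j\frac{\partial F_j}{\partial z_j}=2F_j\frac{z_j^2}{N_I},\qquad v_j\frac{\partial F_j}{\partial v_j}=-F_j\frac{v_j}{V_I}.
\]
Also, $0\leq-Fu'(F)\leq u(F)\mathbf 1\{F>1\}$ for $F\neq1$. In particular, $z_j\,\partial g_j/\partial z_j$ and $v_j\,\partial g_j/\partial v_j$ are bounded. We can therefore use the normal and chi-square integration by parts formulas \citep{stein,efron}. Since $\chi'\geq0$, they give
\begin{align*}
  \E g_jz_j\xi_j&=\E\Big[g_j+z_j\frac{\partial g_j}{\partial z_j}\Big]\geq\E g_j\Big[1-\frac{2z_j^2}{N_I}\mathbf 1\{F_j>1\}\Big],\\
  \E g_jv_j&=\E\Big[g_j+\frac{2v_j}\nu\frac{\partial g_j}{\partial v_j}\Big]\leq\E g_j\Big[1+\frac{2v_j}{\nu V_I}\mathbf 1\{F_j>1\}\Big].
\end{align*}
Let $\mathcal B$ be the set of blocks with $F_I>1$ that meet $\{1,\dots,p\}$. Summing over $j\leq p$, we obtain
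\begin{equation}\label{eq:stein}
  \E\sum_{j\leq p}\chi(F_j)e_j
  \leq\Big(4+\frac{2\kappa}\nu\Big)\E\sum_{I\in\mathcal B}\chi(F_I)u_I-\E\sum_{j\leq p}g_j\Big(2-\kappa+\frac{u_jv_j}\nu\Big).
\end{equation}
Take $p=D$, drop the term $u_jv_j/\nu$, and let $\chi$ converge pointwise to the indicator of $(f,\infty)$. Dominated convergence gives \eqref{eq:sel}.

For \eqref{eq:left}, take $\chi=1$. At most one block of $\mathcal B$ extends beyond $p$, and it contributes at most $8$ to \eqref{eq:stein}. It remains to consider the blocks contained in $\{1,\dots,p\}$.

If $K\geq3$, the right side of \eqref{eq:stein} is at most $\E[6\sum_{\mathcal B}u_I-\frac12\sum_{j\leq p}u_j]$. A block with $|I|>24$ has $6u_I\leq\frac14\sum_{j\in I}u_j$. The shorter blocks contribute at most $C$ by Lemma \ref{lem:blocks}(i), because $u_I\leq2/F_I$. Since $u_j\geq u_j^2$, this proves \eqref{eq:left}.

If $K=2$, note that $u_j$ is nondecreasing in $v_j$ by \eqref{eq:minmax}. Hence $\E u_j^2v_j\geq\E u_j^2$, and the right side of \eqref{eq:stein} is at most $\E[8\sum_{\mathcal B}u_I-\sum_{j\leq p}u_j^2]$. A block with $|I|u_I\geq16$ has $8u_I\leq\frac12\sum_{j\in I}u_j^2$. The other blocks of $\mathcal B$ satisfy $|I|<16/u_I\leq16F_I$, and they contribute at most $C$ by Lemma \ref{lem:blocks}(ii).
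\end{proof}

\begin{proof}[Proof of Propositions \ref{prop:upper} and \ref{prop:trim}]
Let $0\leq\tau\leq1/4$ and $w_j=\hat w_j\mathbf 1\{\hat w_j>\tau\}$, so that $\tau=0$ gives the stack itself. The model of dimension $\ell\in\cD$ has loss $L_\ell=\sum_{j\leq\ell}\xi_j^2+\sum_{j>\ell}\theta_j^2$.

The dimension $d=d^*(a)$ maximizes $\sum_{j\leq\ell}(\theta_j^2-a)$ over $\cD$. For $\ell,\ell'\in\cD$ with $\ell\leq d\leq\ell'$, this means that
\begin{equation}\label{eq:avg}
  \sum_{\ell<j\leq d}\theta_j^2\geq a(d-\ell),\qquad\sum_{d<j\leq\ell'}\theta_j^2\leq a(\ell'-d).
\end{equation}
In particular, $d^*$ is nonincreasing. Set
\[
  c_1=\frac1{2\cdot801^2},\qquad\epsilon=\frac{c_1}{16},\qquad p=d^*(1-\epsilon),\qquad p'=d^*(2),
\]
so that $p-p'\geq\Delta$. Splitting the coordinates at $p$ gives
\[
  L(\hat\mu_{\st}^\tau)-\min_{\ell\in\cD}L_\ell\leq T_1+T_2+T_3+T_4,
\]
where
\[
  T_1=\sum_{j\leq p}e_j,\qquad
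  T_2=\sum_{j\leq p:\ \hat w_j\leq\tau}\theta_j^2,\qquad
  T_3=\sum_{j>p}(w_j^2z_j^2-2w_jz_j\theta_j),\qquad
  T_4=L_p-\min_{\ell\in\cD}L_\ell .
\]

\medskip\noindent\textit{The term $T_1$.} The running averages of $\xi_j^2$ and of $v_j$, starting from $j=p'+1$, are reverse martingales. By Doob's inequality, the first ever exceeds $8$ with probability at most $1/8$. Applying the same inequality to $\exp(-40\,\cdot)$ of the second shows that it ever falls below $1/40$ with probability at most $e\,\E e^{-40v_1}\leq e/9$.

With probability at least $1/2$, neither event occurs. Then \eqref{eq:avg} and $z_j^2\leq2\theta_j^2+2\xi_j^2$ give $N_{(p',b]}\leq20(b-p')$, and hence $F_{(p',b]}\leq800$, for all $b>p'$ in $\cD$. By \eqref{eq:minmax}, $u_j\geq1/801$ for all $j>p'$ on this event. Thus $\E u_j^2\geq c_1$ for $j>p'$, and \eqref{eq:left} yields
\[
  \E T_1\leq C-\frac{c_1}4(p-p').
\]

\noindent\textit{The term $T_2$.} Its indices form a possibly empty interval $(\ell,p]$ with $\ell\in\cD$. On it, $F_j\leq(1+\tau/\nu)/(1-\tau)\leq5/3$. By \eqref{eq:signs}, the sum of $z_j^2-\frac53v_j$ over this interval is nonpositive. By \eqref{eq:avg}, the sum of $\theta_j^2-\frac9{10}$ is nonnegative. Hence $T_2\leq\sum_{\ell<j\leq p}W_j$, where
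\[
  W_j=\theta_j^2-12\Big(z_j^2-\frac53v_j\Big)+10\Big(\theta_j^2-\frac9{10}\Big).
\]
Here $\E W_j=-(1+\theta_j^2)$ and $\Var W_j\leq C(1+\theta_j^2)$. Lemma \ref{lem:max}, applied in the order $p,p-1,\dots,1$, gives $\E T_2\leq C$.

\medskip\noindent\textit{The term $T_3$.} As in the analysis of shape-constrained least squares \citep{bellec}, we add a multiple of the optimality condition and then maximize over monotone sequences. The multiplier $2\rho$ is what produces the exact constant. By \eqref{eq:grad} and the second inequality in \eqref{eq:signs},
\[
  \sum_{j>p}w_j\big\{z_j^2-v_j-w_j(z_j^2+v_j/\nu)\big\}=\sum_{j>p}w_ju_j(z_j^2-F_jv_j)\geq0 .
\]
Put $\gamma=2\rho-1\in[0,\rho]$, and note that $2\rho/\nu=1-\gamma$. Adding $2\rho$ times the last sum to $T_3$ gives
\begin{equation}\label{eq:layer}
  T_3\leq2\int_0^1\sum_{j>p:\ w_j>t}W_j(t)\,dt,
\end{equation}
where
\begin{align*}
  W_j(t)&=\rho(z_j^2-v_j)-z_j\theta_j-t\{\gamma z_j^2+(1-\gamma)v_j\}\\
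  &=(\rho-t\gamma)\xi_j^2-\{\rho+t(1-\gamma)\}v_j+\gamma(1-2t)\theta_j\xi_j-(1-\rho+t\gamma)\theta_j^2 .
\end{align*}
Since $w$ is nonincreasing, the sum in \eqref{eq:layer} is at most $G(t)=\max_{p\leq\ell\leq D}\sum_{p<j\leq\ell}W_j(t)$. For $0\leq t\leq1$,
\[
  -\E W_j(t)\geq t(1+\rho\theta_j^2),\qquad
  \Var W_j(t)\leq2\rho^2+\frac{2(\rho+t)^2}\nu+\gamma^2\theta_j^2\leq2\rho+6t+\rho^2\theta_j^2 .
\]
Lemma \ref{lem:max}, with $h=\rho/t+3$ and $q=3/2$, therefore gives
\[
  \E G(t)\leq\rho/t+6\qquad\text{for }0<t\leq1 .
\]
For small $t$ we use $G(t)\leq G(0)$. The variables $W_j(0)$ have nonpositive means, and their variances over $j>p$ sum to at most $3D$ by \eqref{eq:avg}. Doob's inequality gives $\E G(0)\leq2\sqrt{3D}$. Splitting the integral at $D^{-1/2}$,
\[
  \E T_3\leq4\sqrt3+2\int_{D^{-1/2}}^1\Big(\frac\rho t+6\Big)dt\leq\rho\log D+C .
\]
If $\tau>0$, the index set in \eqref{eq:layer} is the same for all $t\in[0,\tau]$, and $\int_0^\tau W_j(t)\,dt=\tau W_j(\tau/2)$. In that case we also have
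\[
  \E T_3\leq2\tau\,\E G(\tau/2)+2\int_\tau^1\E G(t)\,dt\leq2\rho\log(1/\tau)+C .
\]

\noindent\textit{The term $T_4$.} For $\ell\in\cD$, the inequalities \eqref{eq:avg} give
\begin{align*}
  L_p-L_\ell&\leq\sum_{p<j\leq\ell}(1-\epsilon-\xi_j^2)&&\text{if }\ell\geq p,\\
  L_p-L_\ell&\leq2\epsilon(p-p')+\sum_{\ell<j\leq p}(\xi_j^2-1-\epsilon)&&\text{if }p'\leq\ell\leq p,\\
  L_{p'}-L_\ell&\leq\sum_{\ell<j\leq p'}(\xi_j^2-2)&&\text{if }\ell\leq p' .
\end{align*}
The term $T_4$ is at most the sum of the maxima of the three right sides. By Lemma \ref{lem:max},
\[
  \E T_4\leq2\epsilon(p-p')+2/\epsilon+7 .
\]

In the sum of the four bounds, the coefficient of $p-p'$ is $2\epsilon-c_1/4=-c_1/8$. Since $p-p'\geq\Delta$, the two bounds on $\E T_3$ give the two propositions.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
The selected model has a criterion no larger than that of the zero model, so $\sum_{j\leq d_{\hat m}}(\xi_j^2-2v_j)\geq0$. Therefore
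\[
  L(\hat\mu_{\hat m})=\sum_{j\leq d_{\hat m}}\xi_j^2\leq\sum_{j\leq d_{\hat m}}(3\xi_j^2-4v_j).
\]
These summands have mean $-1$ and variance at most $50$. Lemma \ref{lem:max}, with $h=25$ and $q=4$, bounds the risk by $33$.

The loss of the stack is the sum of $N_I(1-u_I)^2$ over its blocks, so the exact formula is Lemma \ref{lem:blocks}(iii). To estimate its $i$-th expectation, put
\[
  A=\frac{N_{(0,i]}}i,\qquad B=\frac{N_{(0,i]}+V_{(0,i]}/\nu}i,\qquad S=\frac{N_{(0,i]}-V_{(0,i]}}{\sqrt{2\kappa i}} .
\]
That expectation equals $2\kappa\,\E[S_+^2A/B^2]$. The variable $S$ is the standardized sum of the independent terms $\xi_j^2-v_j$, whose fourth moments are bounded uniformly in $K$. Hence $\E S^4\leq C$, and the Berry--Esseen theorem gives
\[
  \E S_+^2\geq\int_0^{i^{1/8}}2x\Pr(S>x)\,dx\geq\frac12-Ci^{-1/4}.
\]
The function $(A,B)\mapsto A/B^2$ is nonnegative and is Lipschitz near $(1,\kappa)$, uniformly in $\kappa\in[1,2]$. Thus $A/B^2\geq\kappa^{-2}-C(|A-1|+|B-\kappa|)$ everywhere. Both $A-1$ and $B-\kappa$ have second moment at most $C/i$. By the Cauchy--Schwarz inequality,
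\[
  2\kappa\,\E[S_+^2A/B^2]\geq\frac1\kappa-Ci^{-1/4}=\rho-Ci^{-1/4}.
\]
Dividing by $i$ and summing over $i\leq D$ gives $\rho\log D-C$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:dom}]
With $f=2+1/\nu$, Proposition \ref{prop:form} gives
\[
  L(\hat\mu_{\st}^{1/2})-L(\hat\mu_{\hat m})=\sum_{j:\,F_j>f}e_j,
\]
so \eqref{eq:sel} applies. For $K\geq3$, the expression in braces in \eqref{eq:sel} is at most $6-|I|/2$. Only blocks with $|I|<12$ can contribute positively, and Lemma \ref{lem:blocks}(i) proves the first claim.

The expression in braces is negative when
\[
  |I|>\frac{4+2\kappa/\nu}{2-\kappa}=4+\frac{6K-4}{(K-1)(K-2)}.
\]
Under the stated condition this holds for every block. Since $u_I>0$ and $\Pr(F_1>f)>0$, the right side of \eqref{eq:sel} is strictly negative.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:iid}]
Assume $\Sigma=I$, and first fix $K$. Let $X_k$ and $Y_k$ be the design and the responses of fold $k$, which has $n_0=n/K$ observations. Then $X_k^\top X_k/n_0\to I$ in probability. The vectors $X_k^\top Y_k/\sqrt{n_0}$ converge jointly in distribution to independent $N(\theta/\sqrt K,I)$ vectors, which is the law of $U_1,\dots,U_K$. The coefficients of the quadratic function $\CV(\alpha)-\CV(0)$, and the least squares estimates multiplied by $\sqrt n$, are continuous functions of these matrices and vectors. They therefore converge jointly to their counterparts in Section \ref{sec:balanced}.

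For leave-one-out cross-validation, let $y$ be the vector of responses, and let $z\sim N(\theta,I)$ be the limit of $n^{-1/2}\sum_ix_iy_i$. Let $h_i$ be the leverages of model $m$. By the Sherman--Morrison formula, its vector of leave-one-out predictions is $\hat\mu_m-r_m$, where
\[
  r_{m,i}=\frac{h_i}{1-h_i}(y_i-\hat\mu_{m,i}).
\]
Finite second moments give $\max_i\|x_i\|^2/n\to0$, and hence $\max_ih_i\to0$, in probability. The law of large numbers then gives $\sum_ih_iy_i^2\to d_m$, so that $\sum_ih_i^2y_i^2\to0$. Since $\|\hat\mu_m\|$ is bounded in probability, it follows that $\|r_m\|\to0$ and $y^\top r_m\to d_m$. The coefficients of $\CV(\alpha)-\CV(0)$ thus converge, jointly with the rescaled estimates, to those of $\sum_j\{w_j^2z_j^2-2w_j(z_j^2-1)\}$. This is the criterion for $K=\infty$.

In both cases the limiting quadratic is strictly convex almost surely, so its minimizer over $[0,\infty)^M$ depends continuously on its coefficients. The selected model and the trimmed weights are also almost surely continuous at the limit, because ties between models and equalities $\hat w_j=\tau>0$ have probability zero. The continuous mapping theorem completes the proof.
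\end{proof}

\end{document}
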